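\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\bmtx}{\begin{bmatrix}}
\newcommand{\emtx}{\end{bmatrix}}
\newcommand{\bsmtx}{\left[\begin{smallmatrix}}
\newcommand{\esmtx}{\end{smallmatrix}\right]}
\newcommand{\RH}{RH_\infty}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Simultaneous Regret Optimal Control:\\ The Price of the Entire Pareto Front}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether one controller can attain the entire Pareto front of
regret bounds that joins $H_\infty$ control to competitive control. The plant is
a known, discrete-time, linear time-invariant (LTI) system satisfying standard
rank conditions, and its optimal non-causal cost is positive definite. The price
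of the front is the least factor by which its gains must be inflated before one
causal controller, possibly nonlinear, meets them all. For plants with $n$ states
and a scalar disturbance, the worst-case price is shown to be
$n^{-1/2}\ee^{4Gn/\pi}$ up to absolute constants, where $G$ is Catalan's constant
and $\ee^{4G/\pi}\approx 3.21$. An LTI controller achieves this order. The
matching lower bound uses only the two ends of the front. For vector disturbances
the price has no bound in terms of $n$, but it is governed by pairs of points:
any $N$ weighted bounds on the same error can be met within a factor
$O(\sqrt{\log N})$ whenever every two can be met. This order is optimal, and the
statement is false for linear controllers. The result gives an explicit nonlinear
controller whose price, on each plant, is within
$O(\sqrt{\log\log(4\gamma_C)})$ of the best possible, where $\gamma_C$ is the
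optimal competitive ratio.
\end{abstract}

% -----------------------------------------------------------
\section{Introduction}

This paper concerns disturbance rejection for a discrete-time, linear
time-invariant (LTI) plant. Let $J(K,d)$ be the error energy produced by a
controller $K$ and a disturbance $d$. Let $J^o(d)$ be the least energy attainable
when $d$ is known in advance. An $H_\infty$ design compares $J(K,d)$ with
$\|d\|_2^2$ \cite{zhou96}. Additive regret \cite{sabag21} and competitive ratio
\cite{goel23TAC,sabag22} designs compare it with $J^o(d)$. Liu and Seiler
\cite{liu24} placed all three in the family
\begin{align}
\label{eq:regret}
J(K,d)\le \gamma_d^2\|d\|_2^2+\gamma_J^2J^o(d)\qquad\forall d\in\ell_2 .
\end{align}
They showed how to trace the Pareto front of achievable pairs
$(\gamma_d,\gamma_J)$ and how to include model uncertainty; see also
\cite{liu25}. Each point of the front has its own controller, and the point that
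gives the best guarantee depends on $d$. The designer must therefore still guess
the nature of the disturbance, which is what regret formulations were meant to
avoid. We ask what it costs to make no such guess.

Two lines of earlier work bear on this question. The first seeks several
guarantees from one online algorithm. Goel, Agarwal, Singh and Hazan
\cite{goel23} obtain sublinear policy regret together with the optimal
competitive ratio. Their bounds hold for bounded disturbances and carry an
additive term that depends on the plant, the horizon and the disturbance bound.
Andrew et al.\ \cite{andrew13} show that sublinear static regret and a constant
competitive ratio are incompatible in online optimization with switching costs.
The second line is multi-objective synthesis, e.g.\ \cite{scherer97}, which
searches numerically for one LTI controller that meets several bounds. These
results do not determine the price of meeting the bounds \eqref{eq:regret}
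together, or say whether nonlinear control reduces it. Nonlinear control is known
not to help with a single $H_\infty$ bound \cite{khargonekar86}.

The main contribution is to determine this price, under the rank and positivity
assumptions of Section~\ref{sec:prob}. Section~\ref{sec:scalar} treats scalar
disturbances. There the worst-case price over plants with $n$ states lies between
$c_n/90$ and $22\,c_n$, where
\begin{align}
\label{eq:cn}
c_n:=\frac{\ee^{4Gn/\pi}}{\sqrt n},\qquad
G:=\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}.
\end{align}
In particular, there are plants on which every causal controller is exponentially
far from optimal in either its $\ell_2$ gain or its competitive ratio.
Section~\ref{sec:vector} allows any number of disturbances and treats each plant
individually. It shows that $N$ weighted bounds can be met within a factor
$O(\sqrt{\log N})$ if every two can be met. Each pair is tested, to within
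$\sqrt2$, by one standard $H_\infty$ problem. Section~\ref{sec:ex} gives three
examples. They show that the scalar restriction, the factor $\sqrt{\log N}$ and
the use of nonlinear control are all necessary.

Several ideas come from other fields. The scalar problem is a quantitative form
of interpolation between weighted Hardy spaces \cite{cwikel92,kisliakov94}. We
use an analytic partition of unity, as in \cite{bourgain84}, and a geometrically
spaced grid, as in real interpolation theory \cite{brudnyi91}. The exponent
$4G/\pi$ was found by Kalyabin \cite{kalyabin02} for the logarithmic asymptotics
of Sobolev extension from a half-line, a problem closely related to
Lemma~\ref{lem:cross} below. Weighting candidates by their Kalman filter
residuals goes back to Magill \cite{magill65}. Pairs of models are used in
\cite{kjellqvist23} to bound pointwise estimation errors, and pairs of convex
sets are used in \cite{cai04} to estimate linear functionals. A logarithmic loss
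for combining online algorithms appears in \cite{azar93}. To our knowledge, the
sharp worst-case price and the pairwise theorem for general weighted $\ell_2$
bounds are new.

The main results assume that the plant is known. Section~\ref{sec:unc} gives a
partial extension to model uncertainty. It requires a common $D$-scaling and
reduces the tolerated size of the uncertainty.

% -----------------------------------------------------------
\section{Simultaneous Regret}

\subsection{Notation}

Signals are real, two-sided sequences in $\ell_2$ with norm $\|\cdot\|_2$. The
Euclidean norm is $|\cdot|$. The truncation $P_t$ sets all values after time $t$
to zero. A map $\mathcal Q$ is causal if $P_ta=P_tb$ implies
$P_t\mathcal Q(a)=P_t\mathcal Q(b)$.

Transfer functions are written in the delay variable $\zeta=z^{-1}$. Thus $\RH$
is the set of real rational matrices with no poles in $|\zeta|\le1$. A square
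$F\in\RH$ is a \emph{unit} if $F^{-1}\in\RH$. A system $T\in\RH$ is inner if
$T^*T=I$ on the unit circle, and co-inner if $TT^*=I$ there. We use the standard
inner-outer factorization \cite{zhou96,foias90}. If $R\in\RH$ has constant rank
on the unit circle, then $R=OU$ where $U$ is co-inner and $O\in\RH$ has a left
inverse in $\RH$. The transposed statement also holds.

\subsection{Problem Formulation}
\label{sec:prob}

The plant $P$ has disturbance $d$, control $u$, error $e$ and measurement $y$:
\begin{align}
\bmtx x_{t+1}\\ e_t\\ y_t\emtx=
\bmtx A&B_d&B_u\\ C_e&D_{ed}&D_{eu}\\ C_y&D_{yd}&0\emtx
\bmtx x_t\\ d_t\\ u_t\emtx .
\end{align}

\begin{assum}
\label{as:rank}
$(A,B_u)$ is stabilizable and $(A,C_y)$ is detectable. On $|z|=1$, the matrix
$\bsmtx A-zI&B_u\\ C_e&D_{eu}\esmtx$ has full column rank and
$\bsmtx A-zI&B_d\\ C_y&D_{yd}\esmtx$ has constant rank.
\end{assum}

Choose $K_x$ and $L$ so that $A-B_uK_x$ and $A-LC_y$ are Schur stable. Introduce
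the observer
\begin{align*}
\hat x_{t+1}=A\hat x_t+B_uu_t+Lr_t,\qquad r_t=y_t-C_y\hat x_t .
\end{align*}
The residual $r$ depends only on $d$. The map from $u+K_x\hat x$ to $e$ is stable
and has full column rank on the unit circle. It therefore factors as $T_2O_2$
with $T_2$ inner and $O_2$ a unit. Setting $q:=O_2(u+K_x\hat x)$ gives
\begin{align}
\label{eq:youla}
e=T_1d+T_2q,\qquad r=T_3d,\qquad \|T_2q\|_2=\|q\|_2 .
\end{align}
Here $T_1,T_2,T_3\in\RH$, and $T_3$ has constant rank on the unit circle.

A \emph{causal controller} $K$ is specified by any causal map
$\mathcal Q:\ell_2\to\ell_2$ from $r$ to $q$. No linearity, continuity or time
invariance is required. This covers every causal feedback law whose closed loop
is well-posed and $\ell_2$ stable, because the law and the observer together form
a system driven only by $r$. The stabilizing LTI controllers correspond to
$q=Qr$ with $Q\in\RH$ \cite{zhou96}. The cost is $J(K,d):=\|e\|_2^2$, and the
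optimal non-causal cost is
\begin{align}
J^o(d):=\min_{q\in\ell_2}\|T_1d+T_2q\|_2^2=\langle d,\Phi d\rangle,\qquad
\Phi:=T_1^*(I-T_2T_2^*)T_1 .
\end{align}

\begin{assum}
\label{as:pos}
There is $\phi>0$ such that $\Phi\succeq\phi^2I$ on the unit circle.
\end{assum}

Call $(\gamma_d,\gamma_J)$ \emph{achievable} if some stabilizing LTI controller
satisfies \eqref{eq:regret}. The two ends of the front are
$\gamma_\infty:=\inf\{\gamma:(\gamma,0)\text{ is achievable}\}$ and
$\gamma_C:=\inf\{\gamma:(0,\gamma)\text{ is achievable}\}$. The two assumptions
give $0<\gamma_\infty<\infty$ and $1\le\gamma_C<\infty$.

\begin{defin}
The \emph{envelope} of the front is
\begin{align*}
V(d):=\inf\{\gamma_d^2\|d\|_2^2+\gamma_J^2J^o(d)\;:\;
(\gamma_d,\gamma_J)\text{ is achievable}\}.
\end{align*}
The \emph{price} of a causal controller is
$\Pi(P,K):=\sup_{d\ne0}\sqrt{J(K,d)/V(d)}$. The price of the front is
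$\Pi(P):=\inf_K\Pi(P,K)$, where the infimum is over all causal controllers.
\end{defin}

Thus $\Pi(P,K)\le\lambda$ means that $K$ satisfies \eqref{eq:regret} with gains
$(\lambda\gamma_d,\lambda\gamma_J)$ for every achievable pair at once.

\subsection{Two Reductions}

The first lemma replaces the front by a short, geometrically spaced list of
points.

\begin{lemma}
\label{lem:grid}
Under Assumptions \ref{as:rank} and \ref{as:pos}, there are
$N\le\log_2(4\gamma_C)$ achievable pairs $(a_k,b_k)$ with positive entries such
that $a_{k+1}\le a_k/2$, $b_{k+1}\ge2b_k$, and
\begin{align}
\label{eq:grid}
V(d)\le\min_k\big(a_k^2\|d\|_2^2+b_k^2J^o(d)\big)\le6V(d)
\qquad\forall d\in\ell_2 .
\end{align}
\end{lemma}
\begin{proof}
Let $\bar b$ be the least power of two that exceeds $\gamma_C$. For each
$b\in\{1,2,4,\dots,\bar b\}$, let $a$ be the least integer power of two such that
$a\ge\phi/2$ and $(a,b)$ is achievable. This gives at most $\log_2(4\gamma_C)$
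pairs, and the left inequality is immediate.

Let $(\gamma_d,\gamma_J)$ be achievable, and let $B(d)$ be the right side of
\eqref{eq:regret}. Then $\phi^2\|d\|_2^2\le J^o(d)\le B(d)$. Take the least
listed $b\ge\gamma_J$, or $b=\bar b$ if there is none. In both cases
$(\gamma_d,b)$ is achievable. Hence $a\le\max(2\gamma_d,\phi)$ and
$b\le\max(2\gamma_J,1)$, so that
\begin{align*}
a^2\|d\|_2^2+b^2J^o(d)\le4B(d)+2J^o(d)\le6B(d).
\end{align*}
Finally, $a$ is nonincreasing in $b$. Discard each pair whose $a$ equals that of
its predecessor. This does not change the minimum in \eqref{eq:grid}.
\end{proof}

By spectral factorization, a bound \eqref{eq:regret} with $\gamma_d>0$ has the
form $\|e\|_2\le\|Fd\|_2$ for a unit $F$, as in \cite{liu24}. Given any units
$F_1,\dots,F_N$, we say that a controller \emph{meets them with factor $\lambda$}
if
\begin{align*}
\|e\|_2\le\lambda\min_i\|F_id\|_2\qquad\forall d\in\ell_2 .
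\end{align*}
The second lemma reduces the case of two weights to one $H_\infty$ problem. It
uses the commutant lifting solution of the four-block problem
\cite{feintuch85,foias90}: if $R\in\RH$, $T$ is inner and $U$ is co-inner, then
\begin{align}
\label{eq:dist}
\inf_{Q\in\RH}\|R+TQU\|_\infty=
\sup_{\substack{\|\xi\|_2\le1\\ P_0U\xi=0}}\;
\inf_{\substack{q\in\ell_2\\ P_0q=0}}\|R\xi+Tq\|_2 .
\end{align}

\begin{lemma}
\label{lem:pair}
Let Assumption \ref{as:rank} hold. For units $F_1,F_2$ define
\begin{align}
\eta(F_1,F_2):=\inf_{Q\in\RH}
\left\|(T_1+T_2QT_3)\bmtx F_1^{-1}&F_2^{-1}\emtx\right\|_\infty .
\end{align}
If $\lambda>\eta(F_1,F_2)$, then an LTI controller meets $F_1,F_2$ with factor
$\lambda$. If any causal controller meets them with factor $\lambda$, then
$\eta(F_1,F_2)\le\sqrt2\,\lambda$.
\end{lemma}
\begin{proof}
The first claim follows by restricting to each block column. For the second, set
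$W:=\bmtx F_1^{-1}&F_2^{-1}\emtx$ and factor $T_3W=OU$. The product $QO$ ranges
over all of $\RH$. Hence $\eta(F_1,F_2)$ is given by \eqref{eq:dist} with
$R=T_1W$ and $T=T_2$.

Let $\xi=(\xi_1,\xi_2)$ satisfy $P_0U\xi=0$. Put $d=F_1^{-1}\xi_1$ and
$d'=-F_2^{-1}\xi_2$. Then $P_0T_3(d-d')=P_0OU\xi=0$. By causality, the responses
$q,q'$ of the controller satisfy $P_0(q-q')=0$. The corresponding errors satisfy
\begin{align*}
\|T_1W\xi+T_2(q-q')\|_2=\|e-e'\|_2
\le\lambda(\|\xi_1\|_2+\|\xi_2\|_2)\le\sqrt2\,\lambda\|\xi\|_2 .
\end{align*}
The claim now follows from \eqref{eq:dist}.
\end{proof}

Taking $F_1=F_2$ recovers the fact that nonlinear controllers do not improve a
single bound. In particular, no causal controller has $\ell_2$ gain below
$\gamma_\infty$, and hence $\Pi(P)\ge1$.

% -----------------------------------------------------------
\section{Scalar Disturbances}
\label{sec:scalar}

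\subsection{Crossover Filters}

When $d$ is scalar, the best point of the front at each frequency is determined
by the number $\Phi$. One would like to switch between controllers as a function
of frequency, but causality forces the switch to be analytic. The cost of doing
so is captured by one extremal problem on the strip
$\Omega:=\{s\in\mathbb C:|\operatorname{Im}s|<\pi/2\}$.

\begin{defin}
An analytic function $X$ on $\Omega$ is an \emph{$(n,c)$-crossover} if
\begin{align}
\label{eq:cross}
|X(s)|\le c\min(1,|\ee^{-ns}|),\qquad
|1-X(s)|\le c\min(1,|\ee^{ns}|)\qquad\forall s\in\Omega .
\end{align}
\end{defin}

\begin{lemma}
\label{lem:cross}
For each integer $n\ge1$ there is an $(n,c_n)$-crossover that is real on the real
axis. Every $(n,c)$-crossover has $c\ge c_n/22$.
\end{lemma}

The proof is in Appendix~\ref{app:cross}. The next lemma shows that every plant
with $n$ states and a scalar disturbance can be mapped into this one problem.

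\begin{lemma}
\label{lem:phase}
Let Assumptions \ref{as:rank} and \ref{as:pos} hold. Suppose $d$ is scalar and
$P$ has at most $n$ states, where $n\ge1$. Then $\Phi=|F|^2$ on the unit circle
for a scalar unit $F$ with $F(0)>0$. Moreover, $\frac1n\log F$ maps the closed
unit disk into $\Omega$, where the branch is real at $\zeta=0$.
\end{lemma}
\begin{proof}
Write $e=E_u(u+K_xx)+E_dd$. The system $E=\bmtx E_u&E_d\emtx$ has state matrix
$A-B_uK_x$. Minimizing over $u+K_xx$ at each frequency gives
$\Phi=\det(E^*E)/\det(E_u^*E_u)$. Every minor of $E$ is a polynomial in $\zeta$
of degree at most $n$, divided by $\det(I-\zeta(A-B_uK_x))$. By the
Cauchy--Binet formula, $\Phi$ is a ratio of two positive cosine polynomials of
degree at most $n$. The Fej\'er--Riesz theorem gives a real rational factor
\begin{align*}
F(\zeta)=F(0)\prod_{i=1}^n\frac{1-z_i\zeta}{1-p_i\zeta},\qquad
F(0)>0,\quad |z_i|<1,\quad |p_i|<1 .
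\end{align*}
Each term is constant or maps the closed unit disk onto a compact disk that omits
the origin. Its argument therefore varies by less than $\pi$, and $\arg F$ varies
by less than $n\pi$. Since $\arg F(\bar\zeta)=-\arg F(\zeta)$, it follows that
$|\arg F|<n\pi/2$.
\end{proof}

\subsection{Output Feedback Control Design}

\begin{thm}
\label{thm:upper}
Let Assumptions \ref{as:rank} and \ref{as:pos} hold. Suppose $d$ is scalar and
$P$ has at most $n$ states, where $n\ge1$. Then there is a finite-dimensional,
stabilizing LTI controller $K$ with $\Pi(P,K)\le22\,c_n$.
\end{thm}
\begin{proof}
Take the pairs $(a_k,b_k)$ of Lemma~\ref{lem:grid}, and let $Q_k\in\RH$ achieve
them. Write $S_k:=T_1+T_2Q_kT_3$ and $f:=|F|$, with $F$ from
Lemma~\ref{lem:phase}. All inequalities below are on the unit circle. The regret
bound for $Q_k$ gives $|S_k|\le a_k+b_kf$.

Let $X$ be the crossover of Lemma~\ref{lem:cross}. For $1\le k<N$ set
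$f_k:=a_k/b_{k+1}$, and define
\begin{align}
\label{eq:blend}
X_k:=X\Big(\frac1n\log\frac{F}{f_k}\Big),\qquad
Q:=Q_1+\sum_{k=1}^{N-1}X_k\,(Q_{k+1}-Q_k).
\end{align}
By Lemma~\ref{lem:phase}, $X_k$ is analytic on a neighborhood of the closed unit
disk and has real Taylor coefficients. By \eqref{eq:cross},
\begin{align*}
|X_k|\le c_n\min(1,f_k/f),\qquad |1-X_k|\le c_n\min(1,f/f_k).
\end{align*}
The geometric spacing of the pairs gives
\begin{align*}
|S_{k+1}-S_k|\le\tfrac32(a_k+b_{k+1}f)
\le3a_k\max(1,f/f_k)=3b_{k+1}f\max(1,f_k/f).
\end{align*}
Multiplying these estimates yields
\begin{align}
\label{eq:terms}
|X_k|\,|S_{k+1}-S_k|\le3c_na_k,\qquad
|1-X_k|\,|S_{k+1}-S_k|\le3c_nb_{k+1}f .
\end{align}
For \emph{every} index $l$, the closed loop $S:=T_1+T_2QT_3$ can be written as
\begin{align*}
S=S_l+\sum_{k\ge l}X_k(S_{k+1}-S_k)-\sum_{k<l}(1-X_k)(S_{k+1}-S_k).
\end{align*}
We have $\sum_{k\ge l}a_k\le2a_l$ and $\sum_{k<l}b_{k+1}\le2b_l$. Thus
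\eqref{eq:terms} implies
\begin{align*}
|S|\le(1+6c_n)(a_l+b_lf)\le\sqrt2\,(1+6c_n)\sqrt{a_l^2+b_l^2\Phi}
\qquad\forall l .
\end{align*}
Parseval's theorem and \eqref{eq:grid} bound the price by $\sqrt{12}\,(1+6c_n)$.
This is strictly below $22c_n$, because $c_n\ge c_1>3.2$. Finally, replace each
$X_k$ by a sufficiently long Taylor polynomial. Then $Q\in\RH$, and $S$ changes
by an arbitrarily small amount in norm. The bound $22c_n$ still holds because
$V(d)\ge\phi^2\|d\|_2^2$.
\end{proof}

\subsection{A Matching Lower Bound}

The next theorem shows that the order $c_n$ cannot be improved. This remains so
if nonlinear controllers are allowed and only the two ends of the front are
required.

\begin{thm}
\label{thm:lower}
For each $n\ge1$ there is a stable plant with $n$ states and scalar $d$, $u$ and
$y$, satisfying Assumptions \ref{as:rank} and \ref{as:pos}, for which no causal
controller satisfies
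\begin{align}
\label{eq:both}
J(K,d)\le\Big(\frac{c_n}{90}\Big)^2
\min\big\{\gamma_\infty^2\|d\|_2^2,\ \gamma_C^2J^o(d)\big\}
\qquad\forall d\in\ell_2 .
\end{align}
In particular, $\Pi(P)\ge c_n/90$. The same conclusions hold for a plant with
$2n$ states, scalar $d$ and $u$, and full information $y=(x,d)$.
\end{thm}
\begin{proof}
For a real polynomial $p$ of degree at most $n$, write
$p^\sharp(\zeta):=\zeta^np(1/\zeta)$. Fix $0<\rho<1$ and set
\begin{align*}
\alpha:=(1-\rho\zeta)^n,\qquad \beta:=(1+\rho\zeta)^n,\qquad
F:=\alpha/\beta,\qquad \epsilon:=1/\|F\|_\infty\le1 .
\end{align*}
By the Fej\'er--Riesz theorem, there is a real polynomial $\omega$ of degree at
most $n$, with no zeros in $|\zeta|\le1$, such that
$\omega\omega^\sharp=\alpha\alpha^\sharp+\beta\beta^\sharp$. The polynomial
$\omega^\sharp$ has degree $n$ and all its zeros are in $|\zeta|<1$, so it is
coprime to $\omega$. Choose a real polynomial $g$ of degree less than $n$ with
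$g\omega\equiv\beta\beta^\sharp\pmod{\omega^\sharp}$. Define the plant $P_\rho$
by
\begin{align}
\label{eq:hard}
e=\bmtx (g/\beta)\,d+u\\ \epsilon Fd\emtx,\qquad y=Hd,\qquad
H:=\omega^\sharp/\beta .
\end{align}
Its dynamics are driven by the scalar $d$ and share the denominator $\beta$, so
it has a stable realization with $n$ states. On the unit circle,
$|H|^2=1+|F|^2$ and $\Phi=\epsilon^2|F|^2$. Both assumptions therefore hold, and
we may take $r=y$ and $q=u$.

We first bound the two ends of the front. Define
\begin{align*}
S_0:=\beta^\sharp/\omega,\qquad S_1:=S_0-H=-F\alpha^\sharp/\omega .
\end{align*}
On the unit circle, $|S_0|\le1$ and $|S_1|\le|F|$. The choice of $g$ gives
$S_0-g/\beta\in H\cdot\RH$. Hence the LTI closed-loop maps from $d$ to the first
error are exactly
\begin{align}
\label{eq:allS}
S=S_0-YH=S_1+(1-Y)H,\qquad Y\in\RH .
\end{align}
The choice $Y=0$ shows that $\gamma_\infty^2\le2$. The choice $Y=1$ shows that
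$\gamma_C^2\le1+\epsilon^{-2}$, and hence $\gamma_C^2J^o(d)\le2\|Fd\|_2^2$.

Now put $\lambda:=c_n/90$, and suppose a causal controller satisfies
\eqref{eq:both} for $P_\rho$. Its $\ell_2$ gain is at least $\gamma_\infty$, so
$\lambda\ge1$. It meets the weights $1$ and $F$ with factor $\sqrt2\lambda$, so
Lemma~\ref{lem:pair} gives $\eta(1,F)\le2\lambda$. Thus some $S$ in
\eqref{eq:allS} satisfies $|S|\le3\lambda\min(1,|F|)$ on the unit circle. It
follows that $|YH|\le4\lambda$ and $|(1-Y)H|\le4\lambda|F|$. Since
$|H|\ge\max(1,|F|)$, each of
\begin{align}
\label{eq:four}
Y,\qquad YF,\qquad 1-Y,\qquad (1-Y)/F
\end{align}
is bounded by $4\lambda$ on the unit circle. These functions are in $\RH$, so the
same bound holds in the unit disk.

The change of variable $s=\log\frac{1-\rho\zeta}{1+\rho\zeta}$ maps the open unit
disk conformally onto a domain $\Omega_\rho\subset\Omega$, and it gives
$F=\ee^{ns}$. The bounds on \eqref{eq:four} say that $Y$, as a function of $s$,
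satisfies \eqref{eq:cross} on $\Omega_\rho$ with $c=4\lambda$. The domains
$\Omega_\rho$ increase to $\Omega$ as $\rho\uparrow1$. If \eqref{eq:both} were
feasible along a sequence $\rho\uparrow1$, Montel's theorem would give an
$(n,4\lambda)$-crossover. This contradicts Lemma~\ref{lem:cross}, because
$4\lambda<c_n/22$. Hence \eqref{eq:both} is infeasible for $\rho$ near one. The
bound on $\Pi(P)$ follows since $V(d)$ is at most the minimum in
\eqref{eq:both}.

For full information, replace $u$ in \eqref{eq:hard} by $(\omega^\sharp/\omega)u$
and measure $(x,d)$. This adds $n$ states. The new factor is inner and equals $H$
times a unit. Therefore $\Phi$ and the set \eqref{eq:allS} are unchanged, and the
same proof applies.
\end{proof}

The plant \eqref{eq:hard} has $D_{ed}\ne0$. Delaying $d$ by one step removes this
feedthrough, at the cost of one more state, and leaves the price unchanged.
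Randomization does not avoid the bound either. Replacing a randomized map from
$r$ to $q$ by its mean preserves causality and does not increase the expected
cost on any fixed $d$.

% -----------------------------------------------------------
\section{Vector Disturbances}
\label{sec:vector}

With two disturbances, the price is unbounded even among plants with two states
(Section~\ref{sec:exA}). We therefore seek a controller that is nearly optimal
for each given plant. This section allows any signal dimensions and arbitrary
unit weights, which includes weighted regret bounds as in \cite{sabag22}.

\subsection{Output Feedback Control Design}

Let $F_1,\dots,F_N$ be units, with $N\ge2$. Suppose that $Q_i\in\RH$ meets $F_i$
with factor one, and set $q^i:=Q_ir$. Factor $T_3F_i^{-1}=O_iU_i$ with $U_i$
co-inner, and let $O_i^{-L}\in\RH$ be a left inverse of $O_i$. Define
\begin{align}
\nu^i:=O_i^{-L}r=U_iF_id,\qquad m_i(t):=\|P_t\nu^i\|_2\le\|F_id\|_2 .
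\end{align}
The signal $\nu^i$ is the normalized innovation of the Kalman filter that treats
$F_id$ as white noise. The \emph{mixture controller} $K_{\rm mix}$ is
\begin{align}
\label{eq:mix}
q_t=\frac{\sum_{i}m_i(t)^{-p}\,q^i_t}{\sum_{i}m_i(t)^{-p}},\qquad
p:=2+2\ln N .
\end{align}
If some $m_i(t)$ vanish, then $q_t$ is the average of the corresponding $q^i_t$.
This controller is causal, time-invariant and finite-dimensional. Define
$L_N:=\sqrt{\ee\,(2+\ln N)}$.

\begin{thm}
\label{thm:pairs}
Let Assumption \ref{as:rank} hold, let $F_i$ and $Q_i$ be as above, and let
$\lambda\ge1$.
\begin{enumerate}
\item If some causal controller meets $F_1,\dots,F_N$ with factor $\lambda$, then
$K_{\rm mix}$ meets them with factor $(1+2L_N)\lambda$.
\item If for each pair $(i,j)$ some causal controller meets $F_i,F_j$ with factor
$\lambda$, then $K_{\rm mix}$ meets $F_1,\dots,F_N$ with factor
$(19+18L_N)\lambda$.
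\end{enumerate}
\end{thm}
\begin{proof}
Fix $d$. Let $q'$ be the response of any causal controller that meets $F_i$ with
factor $\lambda$. We first show that
\begin{align}
\label{eq:close}
\|P_t(q^i-q')\|_2\le2\lambda\,m_i(t)\qquad\forall t .
\end{align}
Define $\tilde d:=F_i^{-1}U_i^*P_t\nu^i$. Then $\|F_i\tilde d\|_2=m_i(t)$ and
$P_tT_3\tilde d=P_tO_iP_t\nu^i=P_tr$. Thus each of the two controllers responds
to $\tilde d$ up to time $t$ exactly as it responds to $d$. Their errors on
$\tilde d$ have norms at most $m_i(t)$ and $\lambda m_i(t)$. By \eqref{eq:youla},
the distance between the errors equals the distance between the responses. This
proves \eqref{eq:close}.

The remaining steps use two lemmas on sequences from Appendix~\ref{app:mix}. In
Statement 1, one sequence $q'$ satisfies \eqref{eq:close} for every $i$. Apply
Lemma~\ref{lem:track} with $\bar q=q'$ and $\kappa=2\lambda$ on each finite time
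interval. This gives $\|q-q'\|_2\le2\lambda L_N\min_i\|F_id\|_2$. Statement 1
follows from \eqref{eq:youla} and the triangle inequality.

For Statement 2, apply \eqref{eq:close} twice to the controller for the pair
$(i,j)$:
\begin{align*}
\|P_t(q^i-q^j)\|_2\le2\lambda\,\big(m_i(t)+m_j(t)\big)\qquad\forall i,j,t .
\end{align*}
On each finite interval, Lemma~\ref{lem:center} supplies a sequence $\bar q$ to
which Lemma~\ref{lem:track} applies with $\kappa=18\lambda$. On that interval the
distance from $\bar q$ to $q^i$ is at most $18\lambda\|F_id\|_2$. The distance
from $\bar q$ to $q$ is at most $18\lambda L_N\|F_id\|_2$. The interval is
arbitrary, so $\|q-q^i\|_2\le18\lambda(1+L_N)\|F_id\|_2$ for every $i$. Adding
the error of $Q_i$, which is at most $\|F_id\|_2$, completes the proof.
\end{proof}

Neither $\lambda$ nor the controllers for the pairs are needed to implement
$K_{\rm mix}$. They enter only the analysis. Theorem~\ref{thm:pairs} also does
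not use Assumption~\ref{as:pos}. It therefore applies to any finite set of
achievable pairs with $\gamma_d>0$, even when $d$ contains pure sensor noise.
With Assumption~\ref{as:pos} it covers the entire front.

\begin{cor}
\label{cor:front}
Let Assumptions \ref{as:rank} and \ref{as:pos} hold. Let $F_1,\dots,F_N$ be the
spectral factors for the pairs of Lemma~\ref{lem:grid}, with a pair repeated if
necessary so that $2\le N\le\log_2(4\gamma_C)$. Set
$\bar\eta:=\max_{i,j}\eta(F_i,F_j)$. Then
\begin{align*}
\Pi(P,K_{\rm mix})\le\sqrt6\,(1+2L_N)\,\Pi(P),\qquad
\frac{\bar\eta}{\sqrt2}\le\Pi(P)\le\sqrt6\,(19+18L_N)\,\bar\eta .
\end{align*}
\end{cor}
\begin{proof}
By \eqref{eq:grid}, a controller with price $\lambda$ meets all the weights with
factor $\lambda$. Conversely, a controller that meets them with factor $\lambda$
has price at most $\sqrt6\lambda$. The first inequality now follows from
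Statement 1 and $\Pi(P)\ge1$. The second follows from Lemma~\ref{lem:pair}. For
the third, take $\lambda>\bar\eta$. By Lemma~\ref{lem:pair}, every two of the
weights $\lambda F_i$ are met with factor one by an LTI controller. Apply
Statement 2 to these weights, and let $\lambda\downarrow\bar\eta$.
\end{proof}

The design therefore has three steps:
\begin{enumerate}
\item Compute the controllers for the $N$ pairs of Lemma~\ref{lem:grid} by
weighted $H_\infty$ synthesis \cite{liu24}, and express them in the coordinates
\eqref{eq:youla}.
\item Compute one Kalman filter for each spectral factor.
\item Combine the controllers online using \eqref{eq:mix}.
\end{enumerate}

\subsection{Model Uncertainty}
\label{sec:unc}

The uncertain plant in \cite{liu24} has an additional input $w$ and output $v$,
connected by $w=\Delta v$. For a scalar unit $D$, let $P_D$ be the plant with
disturbance $(Dw,d)$ and error $(Dv,e)$. DK-iteration certifies robust regret for
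the weight $F_i$ through the bound
\begin{align}
\label{eq:scaled}
\|Dv\|_2^2+\|e\|_2^2\le\|Dw\|_2^2+\|F_id\|_2^2\qquad\forall w,d\in\ell_2 .
\end{align}

\begin{cor}
Fix $D$ and let $P_D$ satisfy Assumption~\ref{as:rank}. Suppose that every two of
the $N\ge2$ bounds \eqref{eq:scaled} are met by a common stabilizing LTI
controller. Set $\Lambda:=19+18L_N$, and use the mixture controller for $P_D$
with the weights $\operatorname{diag}(I,F_i)$. Let $d\in\ell_2$, and let
$\Delta\in\RH$ satisfy $\|\Delta\|_\infty<1/\Lambda$. Then every closed-loop
solution whose truncations lie in $\ell_2$ has $v,w\in\ell_2$ and
$\|e\|_2\le\Lambda\min_i\|F_id\|_2$.
\end{cor}
\begin{proof}
Theorem~\ref{thm:pairs} and causality give, for all $i$ and $t$,
\begin{align*}
\|P_tDv\|_2^2+\|P_te\|_2^2\le\Lambda^2\big(\|P_tDw\|_2^2+\|F_id\|_2^2\big).
\end{align*}
Since $D$ commutes with $\Delta$, we have
$\|P_tDw\|_2\le\|\Delta\|_\infty\|P_tDv\|_2$. Absorb this term into the left
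side and let $t\to\infty$.
\end{proof}

% -----------------------------------------------------------
\section{Examples}
\label{sec:ex}

Each example shows that one feature of the results cannot be removed. All three
plants are stable and satisfy Assumptions \ref{as:rank} and \ref{as:pos}.

\subsection{Two Disturbances and Two States}
\label{sec:exA}

Let $M>0$ and $\epsilon=1/(1+M)$. The controller measures $d=(d^1,d^2)$, and
\begin{align*}
e=\bmtx d^1-\zeta u\\ \epsilon Fd\emtx,\qquad F=\bmtx1&M\zeta\\0&1\emtx .
\end{align*}
This plant has two states, and $J^o(d)=\epsilon^2\|Fd\|_2^2$. The controllers
$u=0$ and $u=-Md^2$ show that $V(d)\le2\min(\|d\|_2^2,\|Fd\|_2^2)$.

Consider two disturbances. The only nonzero entry of the first is $d^2_0=1$. The
second has, in addition, $d^1_1=-M$. Both have $V(d)\le2$. They agree up to time
zero and so produce the same $u_0$. The first error component at time one is
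$-u_0$ in one case and $-M-u_0$ in the other. Hence $\Pi(P)\ge M/\sqrt8$, and
Theorem~\ref{thm:upper} does not extend to two disturbances.

\subsection{The Logarithmic Factor}
\label{sec:exB}

This example and the next share a construction. Start with signals
$\delta^1,\dots,\delta^N$ and a tracking error $e'$ that a non-causal controller
can cancel exactly. For $M\ge2$, take the disturbances to be
$d^i=M^{-i/2}\delta^i$, and append the outputs $M^{(i-N)/2}\delta^i$ to $e'$.
Then $J^o(d)=\sum_iM^{i-N}\|\delta^i\|_2^2$ and $J=\|e'\|_2^2+J^o$. The regret
bound with $(\gamma_d^2,\gamma_J^2)=(M^i,M^{N-i})$ is
\begin{align}
\label{eq:Bi}
B_i:=\sum_j(M^{i-j}+M^{j-i})\|\delta^j\|_2^2
\ge2\|\delta^i\|_2^2+M\sum_{j\ne i}\|\delta^j\|_2^2 .
\end{align}
Note that $J^o\le B_i/2$. Also, $B_i=2\|\delta^i\|_2^2$ when only $\delta^i$ is
nonzero.

Let $N=2^k$, and label scalar channels by the distinct sign vectors
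$\sigma(i)\in\{\pm1\}^k$. Set $f^0=\sum_i\delta^i$ and
$f^l=\sum_i\sigma_l(i)\delta^i$ for $l=1,\dots,k$. At time $t$ the controller
measures $f^0_t$ and all the values $f^l_{t-l-1}$. The tracking error has the $k$
components $u^l_t-f^l_{t-l}$.

Consider $i\ne j$, and let $l_0$ be the first position at which their labels
differ. Define $\hat\delta^i=(f^0+\sigma_{l_0}(i)f^{l_0})/2$, and define
$\hat\delta^j$ likewise. The following LTI controller uses only available
measurements:
\begin{align*}
u^l_t=\begin{cases}
\sigma_l(i)f^0_{t-l}&l<l_0,\\
0&l=l_0,\\
\sigma_l(i)\hat\delta^i_{t-l}+\sigma_l(j)\hat\delta^j_{t-l}&l>l_0 .
\end{cases}
\end{align*}
If only $\delta^i$ is nonzero, then $\|e'\|_2=\|\delta^i\|_2$. The same holds for
$j$. The gain from $(\delta^1,\dots,\delta^N)$ to $e'$ is bounded by a constant
$C$ that depends only on $k$. For $M\ge2C^2$, \eqref{eq:Bi} gives
$\|e'\|_2^2\le\min(B_i,B_j)$. Thus every two of the bounds $J\le\frac32B_i$ can
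be met.

Now apply a unit impulse at time zero to $\delta^i$, with $i$ uniformly random.
The measurements up to time $l$ depend only on
$\sigma_1(i),\dots,\sigma_{l-1}(i)$. Hence every causal controller has
$\mathbb E|u^l_l-\sigma_l(i)|^2\ge1$ for each $l$. Some $i$ therefore gives
$J\ge k$, while $\frac32B_i=3$. Meeting all $N$ bounds requires a factor of at
least $\sqrt{(\log_2N)/3}$. The order in Statement 2 of Theorem~\ref{thm:pairs}
is thus optimal.

\subsection{Linear Versus Nonlinear Control}

This example is a version of sensor voting. Use the preceding construction with
$N=3$ and $\delta^i=(\xi^i,\psi^i)$, where $\xi^i$ and $\psi^i$ are scalar. With
$\xi=\xi^1+\xi^2+\xi^3$, let
\begin{align*}
e'=u-\sqrt M\,\xi,\qquad y^l=\sqrt M\,(\xi+\psi^l),\quad l=1,2,3 .
\end{align*}
For a pair $(i,j)$, take $u=y^l$ where $l$ is the third index. Then
$\|e'\|_2^2=M\|\psi^l\|_2^2\le\min(B_i,B_j)$. By Theorem~\ref{thm:pairs}, the
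mixture controller meets all three bounds with a factor independent of $M$.

Suppose instead that a linear, possibly time-varying, controller
$u=\sum_lK_ly^l$ satisfies $J\le\lambda^2\min_iB_i$. Exciting only $\psi^l$ gives
$\sqrt M\|K_l\|\le\sqrt2\lambda$. Exciting only $\xi^1$ gives
$\sqrt M\|I-\sum_lK_l\|\le\sqrt2\lambda$. Adding these four inequalities yields
$\lambda\ge\sqrt{M/32}$. Linear controllers can therefore lose an arbitrarily
large factor on three regret bounds, although by Lemma~\ref{lem:pair} they lose
at most $\sqrt2$ on two.

% -----------------------------------------------------------
\section{Conclusions}

This paper studied the price of attaining all regret bounds with one controller,
for known plants with a positive definite non-causal cost. For a scalar
disturbance and $n$ states, the worst-case price has the exact order
$n^{-1/2}\ee^{4Gn/\pi}$. A choice of point on the Pareto front can therefore be
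unavoidable. For any given plant, pairwise $H_\infty$ problems estimate the price
to within $O(\sqrt{\log\log(4\gamma_C)})$, and an explicit nonlinear mixture
attains it to within the same order. The absolute constants have not been
optimized. It remains open whether a similar theorem holds for robust regret
bounds that require different $D$-scalings.

\appendix

\subsection{Optimal Crossover Filters}
\label{app:cross}

This appendix proves Lemma~\ref{lem:cross}. Write $\sigma=\operatorname{Re}s$.
Let $h$ be the analytic function on $\Omega$ that is real on the real axis and
whose real part is the Poisson integral of the boundary values $|\sigma|$. The
Poisson integral reproduces $\pm\sigma$, so
\begin{align}
\label{eq:hlow}
\operatorname{Re}h(s)\ge|\sigma|\qquad\forall s\in\Omega .
\end{align}
The map $s\mapsto\ee^s$ takes $\Omega$ onto the right half-plane. Transforming
the Poisson kernel gives, on the real axis,
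\begin{align*}
h(\sigma)=\frac1\pi\int_{-\infty}^{\infty}
\frac{|\sigma-\tau|}{\cosh\tau}\,d\tau,\qquad
h(0)=\frac{4G}{\pi},\qquad h'(0)=0,\qquad
h''(\sigma)=\frac{2}{\pi\cosh\sigma}.
\end{align*}
Here we used $\int_0^\infty\tau/\cosh\tau\,d\tau=2G$. We have $0<h''\le2/\pi$
everywhere and $h''>2/5$ on $[-1,1]$. Therefore
\begin{align*}
\tfrac15\min(\sigma^2,|\sigma|)\le h(\sigma)-h(0)\le\sigma^2/\pi .
\end{align*}
Define $Z:=\int_{-\infty}^\infty\ee^{-nh(\sigma)}d\sigma$. Then
$\pi/\sqrt n\le Z\ee^{nh(0)}\le\sqrt{5\pi/n}+10/n\le14/\sqrt n$. Equivalently,
\begin{align}
\label{eq:Z}
\pi/c_n\le nZ\le14/c_n .
\end{align}

\emph{Existence.} Define
$X(s):=Z^{-1}\int_0^\infty\ee^{-nh(s+\tau)}d\tau$. By \eqref{eq:hlow}, $X$ is
analytic on $\Omega$, and it is real on the real axis. By \eqref{eq:hlow} and
Cauchy's theorem, the integral of $\ee^{-nh}$ along every horizontal line in
$\Omega$ equals $Z$. Hence
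$1-X(s)=Z^{-1}\int_{-\infty}^0\ee^{-nh(s+\tau)}d\tau$. Now
\begin{align*}
|X(s)|\le\frac1Z\int_\sigma^\infty\ee^{-n|\tau|}d\tau
\le\frac{2}{nZ}\min(1,\ee^{-n\sigma})\le c_n\min(1,\ee^{-n\sigma}).
\end{align*}
The estimate for $1-X$ is symmetric.

\emph{Lower bound.} Let $X$ be any $(n,c)$-crossover, and set
$g(s):=X(s-\frac1n)-X(s+\frac1n)$. On the real axis, $X$ tends to $1$ at
$-\infty$ and to $0$ at $+\infty$. Thus
$\int_{-\infty}^\infty g(\sigma)\,d\sigma=2/n$. Use the first bound in
\eqref{eq:cross} for $\sigma\ge0$ and the second for $\sigma\le0$. This gives
\begin{align*}
|g(s)|\le(\ee+\ee^{-1})\,c\,\ee^{-n|\sigma|}\le3.1\,c\,\ee^{-n|\sigma|}
\qquad\forall s\in\Omega .
\end{align*}
Since $g$ is bounded and analytic, $\log|g|$ is at most the Poisson integral of
its boundary values. Hence $|g(\sigma)|\le3.1\,c\,\ee^{-nh(\sigma)}$ on the real
axis. Integrating and using \eqref{eq:Z} gives
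$2\le3.1\,c\,nZ\le43.4\,c/c_n$. Therefore $c\ge c_n/22$. \hfill$\square$

\subsection{Mixing of Sequences}
\label{app:mix}

Fix a finite time interval $I=\{t_0,\dots,T\}$, and write
$\|a\|_{[t]}^2:=\sum_{s=t_0}^t|a_s|^2$. Let $q^1,\dots,q^N$ be vector sequences
on $I$, with $N\ge2$. Let $m_1,\dots,m_N$ be nonnegative and nondecreasing on
$I$. The sequence $\bar q$ below is used only for comparison and need not be
causal.

\begin{lemma}
\label{lem:track}
Suppose $\|q^i-\bar q\|_{[t]}\le\kappa\,m_i(t)$ for all $i$ and all $t\in I$.
Then the mixture \eqref{eq:mix} satisfies
$\|q-\bar q\|_{[T]}\le\kappa L_N\min_im_i(T)$.
\end{lemma}
\begin{proof}
The times at which some $m_i$ vanishes form an initial segment of $I$, and
$q_t=\bar q_t$ there. After discarding them, we may assume that all $m_i$ are
positive. Define
\begin{align*}
W_t:=\sum_im_i(t)^{-p},\qquad U_t:=\sum_im_i(t)^{2-p},\qquad
\theta:=\frac{2}{p-2}=\frac1{\ln N}.
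\end{align*}
Both sums are nonincreasing in $t$, and $p/(p-2)=1+\theta$. H\"older's inequality
gives
\begin{align}
\label{eq:holder}
W_t\ge N^{-\theta}U_t^{1+\theta}=U_t^{1+\theta}/\ee .
\end{align}
Set $\omega_i(t):=m_i(t)^{-p}-m_i(t+1)^{-p}$ for $t<T$, and
$\omega_i(T):=m_i(T)^{-p}$. Then $\omega_i\ge0$ and
$m_i(s)^{-p}=\sum_{t\ge s}\omega_i(t)$. Use convexity of $|\cdot|^2$, then
$W_s\ge W_t$ for $s\le t$, and then the hypothesis:
\begin{align}
\label{eq:abel}
\|q-\bar q\|_{[T]}^2
\le\sum_{s,i}\frac{m_i(s)^{-p}}{W_s}|q^i_s-\bar q_s|^2
\le\sum_{t,i}\frac{\omega_i(t)}{W_t}\|q^i-\bar q\|_{[t]}^2
\le\kappa^2\sum_{t,i}\frac{\omega_i(t)m_i(t)^2}{W_t}.
\end{align}
For $t<T$,
\begin{align*}
\sum_i\omega_i(t)m_i(t)^2
\le\sum_i\int_{m_i(t)}^{m_i(t+1)}p\,\mu^{1-p}d\mu
=(1+\theta)(U_t-U_{t+1}).
\end{align*}
For $t=T$ the sum on the left equals $U_T$. By \eqref{eq:holder}, the right side
of \eqref{eq:abel} is therefore at most
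\begin{align*}
\ee\kappa^2\Big[(1+\theta)\sum_{t<T}\frac{U_t-U_{t+1}}{U_t^{1+\theta}}
+U_T^{-\theta}\Big]
&\le\ee\kappa^2\Big[(1+\theta)\int_{U_T}^\infty\frac{d\mu}{\mu^{1+\theta}}
+U_T^{-\theta}\Big]\\
&=\ee\kappa^2(2+\ln N)\,U_T^{-\theta}.
\end{align*}
Finally, $U_T\ge m_i(T)^{2-p}$ implies $U_T^{-\theta}\le m_i(T)^2$ for every $i$.
\end{proof}

\begin{lemma}
\label{lem:center}
Suppose $\|q^i-q^j\|_{[t]}\le\kappa_0(m_i(t)+m_j(t))$ for all $i,j$ and all
$t\in I$. Then there is a sequence $\bar q$ with
$\|q^i-\bar q\|_{[t]}\le9\kappa_0\,m_i(t)$ for all $i$ and all $t\in I$.
\end{lemma}
\begin{proof}
Let $m(t):=\min_im_i(t)$ and $\tau_0:=T$. Given $\tau_k$, set $\mu_k:=m(\tau_k)$
and choose an index $l_k$ that attains this minimum. Let $\tau_{k+1}$ be the last
time $t<\tau_k$ in $I$ with $m(t)\le\mu_k/2$. If there is none, set
$\tau_{k+1}:=t_0-1$ and stop, with $\bar k:=k$. Define $\bar q_t:=q^{l_k}_t$ for
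$\tau_{k+1}<t\le\tau_k$.

Fix $t$ with $\tau_{k+1}<t\le\tau_k$. By construction,
$\mu_k\le2m(t)\le2m_i(t)$. On $\{t_0,\dots,t\}$ we have
\begin{align*}
\bar q=q^{l_k}+\sum_{j=k}^{\bar k-1}P_{\tau_{j+1}}\big(q^{l_{j+1}}-q^{l_j}\big).
\end{align*}
By the hypothesis and monotonicity, term $j$ has norm at most
$\kappa_0(\mu_{j+1}+\mu_j)$. These bounds sum to at most $3\kappa_0\mu_k$,
because $\mu_{j+1}\le\mu_j/2$. Also,
$\|q^i-q^{l_k}\|_{[t]}\le\kappa_0(m_i(t)+\mu_k)$. Hence
$\|q^i-\bar q\|_{[t]}\le\kappa_0(m_i(t)+4\mu_k)\le9\kappa_0\,m_i(t)$.
\end{proof}

\end{document}
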